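\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Argmax Projection and Vocabulary Size in Correlated Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared noise allows all distributions on $V$ tokens to be sampled at once, so that any two samples differ with probability at most twice the total variation distance of their laws. For $V\ge5$, the best possible factor $r_V$ was only known to lie between $2-2/V$ and $2$. We prove that $r_V=2-e^{-\Theta(V)}$. For the upper bound we construct an exact sampler, running in expected linear time, from argmax projections of a negative-exponential source and a random mask on the rare tokens. The lower bound applies to every source and every decoding rule. It compares the response of a sampler to one-hot convex interpolants across many scales. The exponential behavior is caused by exactness: if any fixed relative bias is allowed, the optimal factor becomes $2-\Theta(1/V)$.
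\end{abstract}

\section{Introduction}

A categorical sampler turns a probability vector and a source of noise into a token. When the same noise is used for two nearby vectors, one would like the two tokens to agree. This is the correlated sampling problem. It arises in similarity hashing \citep{broder}, the rounding of linear programs \citep{kt}, parallel repetition \citep{holenstein}, and speculative decoding \citep{daliri}.

Let $r_V$ be the infimum of the constants $r$ for which all distributions on $V$ tokens can be sampled jointly, with pairwise disagreement at most $r$ times total variation. The best published bounds that we know of are
\begin{equation}\label{eq:known}
2-\frac2V\ \le\ r_V\ \le\ \min\Bigl\{2,\frac{V+1}3\Bigr\},
\end{equation}
stated in \citet[Theorem~3]{la}. They coincide for $V\le3$. For $V\ge5$ they do not decide whether a finite vocabulary gives any advantage, and they leave room for an advantage of order $1/V$.

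In work on categorical generation, \citet{haxholli} showed that moving a continuous source toward a one-hot target and applying argmax produces a discrete path with only two states. The law of the source controls how the switching probability depends on $V$, and a negative-exponential source removes that dependence. The exponential-clocks rule can be written in a similar form, which suggests a question about $r_V$. How much stability can be gained by choosing the source and its projection as well as possible?

We show that the gain is positive and exponentially small:
\begin{equation}\label{eq:main}
16^{-V}\ \le\ 2-r_V\ \le\ 4\cdot2^{-V/10}\qquad(V\ge2).
\end{equation}
This improves the upper bound in \eqref{eq:known} for all $V\ge5$ and the lower bound for all $V\ge72$. It determines $\log(2-r_V)$ up to a constant factor. We do not determine the base of the exponential.

Both halves of the proof regard a transfer of mass between two tokens as a pair of one-hot interpolants leaving a common base. The negative-exponential source follows each such interpolant without loss, but the two costs add up to almost $2$ when both tokens are rare. We recover a saving by grouping rare tokens behind a random mask, at a price paid by the more frequent tokens. The lower bound shows that every sampler pays such a price, and that the price compounds along a hierarchy of token frequencies.

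Section~2 fixes notation and reviews earlier work. Section~3 states the lemmas, the main theorem, and a companion result for biased samplers. The proofs are collected in the appendices.

\section{Background and Notation}

\subsection{Correlated Sampling}

Write $[V]=\{1,\dots,V\}$ and let $\Delta_V$ be the set of probability vectors on $[V]$. The one-hot vector of token $j$ is $e_j$, and $\delta_j$ is the point mass at $j$. For $y\in\mathbb R_{\ge0}^V$ and $S\subseteq[V]$, put $y(S)=\sum_{a\in S}y_a$ and $|y|=y([V])$. The vector $y\one_S$ agrees with $y$ on $S$ and vanishes elsewhere. Total variation is $\TV(p,q)=\frac12\sum_a|p_a-q_a|$.

\subsubsection{Samplers and Stretch}

An \emph{exact sampler} on $\mathcal P\subseteq\Delta_V$ is a family of random variables $(X_p)_{p\in\mathcal P}$ on one probability space, with $X_p\sim p$. It has \emph{stretch at most $r$} if
\begin{equation}
\PP(X_p\ne X_q)\le r\,\TV(p,q)\qquad\text{for all }p,q\in\mathcal P.
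\end{equation}
Thus $r_V$ is the infimum of the stretches of exact samplers on $\Delta_V$.

\subsubsection{Known Bounds}

Stretch $2$ is achieved by the rejection samplers of \citet{kt} and \citet{holenstein}. It is also achieved by the Gumbel-max rule, known in other contexts as geometric rounding or exponential clocks \citep{ge,bns,as}. Under that rule, moving a small mass $\epsilon$ from token $i$ to token $j$ changes the output with probability $(2-p_i-p_j)\epsilon+o(\epsilon)$ \citep{bns}. The stretch is therefore exactly $2$ for every $V\ge3$. On unbounded vocabularies the constant $2$ cannot be improved \citep{bavarian,as}.

The lower bound in \eqref{eq:known} comes from the $V$ distributions that are uniform on all tokens but one \citep{kt,bavarian,as}. Their samples cannot all agree, so at least $V-1$ of the $\binom V2$ pairs differ. Some pair then differs with probability at least $2/V$, at distance $1/(V-1)$. This argument only requires that tokens of probability zero are never returned.

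\subsection{Flow Duality}

The conditional paths of discrete flow matching have the form $(1-k_t)\delta_{x_0}+k_t\delta_{x_1}$ \citep{gat}. Extending the diffusion duality of \citet{sahoo}, \citet[Theorem~3.4]{haxholli} obtains these paths as argmax projections of $(1-t)Z+te_{x_1}$ for symmetric continuous sources $Z$. The mechanism is that raising one coordinate can move the argmax only to that coordinate. With $c=t/(1-t)$, a negative-exponential source of rate $A$ gives $k_t=1-e^{-Ac}$ for every $V$. Taking $A\sim\operatorname{Exp}(1)$ gives $k_t=t$ \citep[Remark~3.8]{haxholli}. The exponential-clocks rule satisfies a similar identity for nonuniform initial laws, which we prove below.

\subsection{Notation summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$r_V$ & optimal stretch of exact samplers on $\Delta_V$\\
$F(y)$ & argmax projection of the source, driven by the weights $y$\\
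$Y_p(S)$ & projection for the law $p$ with mask $S$\\
$I_u,\ J_u$ & the $u$-th block of ten tokens, and the union of the first $u$ blocks\\
$\xi_j$ & output after a small one-hot boost of token $j$\\
$\nu^s$ & rescaled law of $(\xi_j)_{j\in J_s}$ at scale $s$\\
$d^s_{ij}$ & rate of direct switches between $i$ and $j$ under $\nu^s$\\
\bottomrule
\end{tabular}
\end{center}

\section{Stability}

We first construct a sampler with stretch below $2$ and then describe the constraints that every such sampler obeys. Appendix~\ref{app:A} contains the proofs.

\subsection{A Masked Negative-Exponential Sampler}

Let $Z_a=-E_a$, where $E_1,\dots,E_V$ are independent $\operatorname{Exp}(1)$ variables. For nonzero $y\in\mathbb R^V_{\ge0}$, the interpolant $(1-t)Z+ty$ with $t<1$ is a positive multiple of $Z+cy$. We project it when its largest coordinate first reaches zero:
\begin{equation}
A(y)=\min_{a:\,y_a>0}\frac{E_a}{y_a},\qquad F(y)=\argmax\bigl(Z+A(y)\,y\bigr).
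\end{equation}
Ties have probability zero and are broken by index. The map $F$ is the exponential-clocks rule. We call the addition of $\epsilon e_j$ to the weights a \emph{boost} of token $j$.

\begin{lemma}[A boost induces a discrete convex interpolant]\label{lem:boost}
The variable $F(y)$ has law $y/|y|$. For $\epsilon>0$ and $y_a>0$, the conditional law of $F(y+\epsilon e_j)$ given $F(y)=a$ is
\begin{equation}
(1-\kappa)\delta_a+\kappa\delta_j,\qquad\kappa=\frac{\epsilon}{|y|+\epsilon}.
\end{equation}
In particular, $\PP\bigl(F(y+\epsilon e_j)\ne F(y)\bigr)=\kappa\,(1-y_j/|y|)$.
\end{lemma}

Here $\kappa=1-\EE e^{-\epsilon A(y)}$, so the hitting time plays the role of the random rate in Section~2.2. The final probability in the lemma equals the total variation distance between the two output laws. Single boosts are therefore followed optimally.

A general change of $p$ is a sequence of \emph{elementary moves}
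\begin{equation}\label{eq:move}
p'=p+\epsilon(e_j-e_i),\qquad i\ne j,\qquad 0<\epsilon\le p_i,\qquad \epsilon<\pi:=p_i+p_j.
\end{equation}
Both $p$ and $p'$ are boosts of $p-\epsilon e_i$. By Lemma~\ref{lem:boost}, the saving relative to stretch $2$ is about $\pi$, the share of the total mass held by the pair. To enlarge this share, we merge a set $S$ of tokens into one mask state and decode that state afterwards. With $U$ uniform on $(0,1)$ and independent of $Z$, set
\begin{equation}
Y_p(S)=\begin{cases}F(p\one_S),&U<p(S),\\ F(p\one_{S^c}),&U\ge p(S).\end{cases}
\end{equation}
For a fixed set $S$, two-stage choices of this kind are familiar from nested logit models \citep{mcfadden}.

\begin{lemma}[Cost of a fixed mask]\label{lem:mask}
For every $S$, we have $Y_p(S)\sim p$. For the move \eqref{eq:move},
\begin{equation}
\PP\bigl(Y_p(S)\ne Y_{p'}(S)\bigr)\le
\begin{cases}\epsilon\bigl(2-\pi/p(S)\bigr)+\epsilon^2/\pi,&i,j\in S,\\ 3\epsilon,&\text{otherwise.}\end{cases}
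\end{equation}
If $S',S''\subseteq S$, then $\PP\bigl(Y_p(S')\ne Y_p(S'')\bigr)\le2p(S)$.
\end{lemma}

A mask helps the pairs inside it and can hurt the pairs that it separates. We therefore choose it at random, by repeatedly removing frequent tokens. Put $\eta=1/9$. Enlarge the source by mutually independent variables $K,\Theta_0,\Theta_1,\dots$, independent of $(Z,U)$, with
\[
\PP(K=t)=(1-\eta)\eta^t\quad(t=0,1,\dots),\qquad \PP(\Theta_t\le\theta)=\theta^2\quad(0\le\theta\le1).
\]
The sampler is
\begin{equation}\label{eq:sampler}
S_0=[V],\qquad S_{t+1}=\{a\in S_t:\ p_a\le\Theta_t\,p(S_t)\},\qquad X_p=Y_p(S_K).
\end{equation}
It is exact because $S_K$ is independent of $(Z,U)$. Since $\EE K=1/8$, it uses $O(V)$ arithmetic operations and random draws in expectation.

\begin{lemma}[Saving of the random mask]\label{lem:saving}
For the sampler \eqref{eq:sampler} and the move \eqref{eq:move},
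\begin{equation}
\PP(X_p\ne X_{p'})\le\epsilon\Bigl(2-\frac5{18}\,16^{2-V}\Bigr)+\frac{\epsilon^2}\pi.
\end{equation}
\end{lemma}

\subsection{The Optimal Stretch on a Finite Vocabulary}

Now consider an arbitrary exact sampler. From a base distribution $p$ we follow the one-hot interpolants for a short time and record the outputs $\xi_j=X_{(1-\epsilon)p+\epsilon e_j}$.

Take $V=10m$, and write
\[
I_u=\{10(u-1)+1,\dots,10u\},\qquad J_u=I_1\cup\dots\cup I_u.
\]
We choose $p$ at random so that each block is much rarer than the preceding one. At scale $s$, the step $\epsilon$ lies between the frequencies of $I_{s+1}$ and $I_s$. Only the tokens in $J_s$ are visible at that scale. Dividing the law of $\xi$ by $\epsilon$ and passing to a limit gives the following objects.

\begin{lemma}[Local laws of a stable sampler]\label{lem:local}
Let $V=10m$ and $\gamma>0$. Suppose that every finite subset of $\Delta_V$ admits an exact sampler of stretch at most $2-\gamma$. Then there are finite measures $\nu^1,\dots,\nu^m$, with $\nu^s$ supported on nonconstant vectors $(\xi_j)_{j\in J_s}$ with entries in $J_s$, such that for all distinct $i,j\in J_s$:
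\begin{enumerate}
\item[(i)] $\nu^s(\xi_j=a)-\nu^s(\xi_i=a)=\delta_j(a)-\delta_i(a)$ for every token $a$.
\item[(ii)] $\nu^s(\xi_i\ne\xi_j)\le2-\gamma$.
\item[(iii)] Every vector in the support of $\nu^s$ takes exactly two values.
\item[(iv)] If $u<s$ and $i,j\in J_u$, then $\nu^u(\xi_i\ne\xi_j)\le\nu^s(\xi_i\ne\xi_j,\ \xi_j\in J_u)$.
\end{enumerate}
\end{lemma}

Property (iii) says that a two-state structure appears locally in every stable sampler, whether or not it was defined by an argmax. It is a discrete counterpart of the fact that almost every interface point of a finite-perimeter partition borders exactly two cells \citep[Section~4.4]{afp}. We prove it directly. Property (iv) says that switches into rare tokens add to the cost at fine scales but disappear at coarse ones.

A sampler can beat stretch $2$ on the pair $(i,j)$ only by switching directly between these two tokens, that is, on the event $\{\xi_i=i,\ \xi_j=j\}$. The four properties force the average rate of such switches to decay geometrically along the blocks.

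\begin{lemma}[Decay of direct switches]\label{lem:decay}
If $m\ge2$, $\gamma>0$, and measures with properties (i)--(iv) exist, then $\gamma\le2^{1-m}$.
\end{lemma}

Combining the construction with this obstruction gives the main result.

\begin{theorem}[Optimal stretch of exact correlated sampling]\label{thm:main}
Let $V\ge2$.
\begin{enumerate}
\item[(i)] The sampler \eqref{eq:sampler} is exact on $\Delta_V$ and has stretch at most $2-16^{-V}$.
\item[(ii)] For every $r<2-4\cdot2^{-V/10}$, some finite subset of $\Delta_V$ admits no exact sampler of stretch at most $r$.
\end{enumerate}
Consequently \eqref{eq:main} holds, and $r_V=2-e^{-\Theta(V)}$.
\end{theorem}

\begin{remark}[Limits of source design]
Any generative procedure that produces each target in $\Delta_V$ exactly from shared noise defines an exact sampler. Part (ii) therefore covers flows with arbitrary sources, whether deterministic or stochastic. At $V=50{,}257$, no such procedure improves the stretch of Gumbel-max by $10^{-1500}$. The bound \eqref{eq:known} allowed an improvement of about $4\cdot10^{-5}$. These are worst-case statements, and our hard distributions have extremely unequal probabilities.
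\end{remark}

\subsection{Biased samplers and metric labeling}

The answer changes when the marginals may be slightly wrong. The next two results are derived in Appendix~\ref{app:B}.

\begin{proposition}[A small bias restores a saving of order $1/V$]\label{prop:bias}
Let $0<\beta\le1/3$, and set $\tilde X_p=F\bigl((p_a+\beta p_a^2)_{a\in[V]}\bigr)$. Then, for all $p,q\in\Delta_V$ and $a\in[V]$,
\begin{equation}
\frac{p_a}{1+\beta}\le\PP(\tilde X_p=a)\le(1+\beta)p_a,
\qquad
\PP(\tilde X_p\ne\tilde X_q)\le\frac{2V}{V+\beta}\,\TV(p,q).
\end{equation}
\end{proposition}

The lower bound $2-2/V$ still applies under such a bias. For fixed $\beta>0$ the optimal stretch is thus $2-\Theta(1/V)$, whereas for $\beta=0$ it is $2-e^{-\Theta(V)}$.

\paragraph{Uniform metric labeling.}
In this problem, each vertex $v$ of a graph receives one of $V$ labels. Label $a$ costs $c_{va}\ge0$, and an edge $vv'$ costs $\omega_{vv'}\ge0$ if its ends receive different labels. The relaxation of \citet{kt} assigns vectors $p^v\in\Delta_V$ and minimizes $\mathsf A+\mathsf S$, where
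\[
\mathsf A=\sum_{v,a}c_{va}p^v_a,\qquad \mathsf S=\sum_{vv'}\omega_{vv'}\TV(p^v,p^{v'}).
\]
Their rounding has expected cost at most $\mathsf A+2\mathsf S$.

\begin{corollary}\label{cor:label}
Every fractional solution can be rounded at expected cost at most $\mathsf A+(2-16^{-V})\mathsf S$. It can also be rounded at expected cost at most $\bigl(2-\frac2{3V+1}\bigr)(\mathsf A+\mathsf S)$. For every $r<2-4\cdot2^{-V/10}$, there are an instance and a fractional solution for which every labeling costs more than $\mathsf A+r\mathsf S$.
\end{corollary}

\section{Conclusion}

Exact correlated sampling on $V$ tokens has optimal stretch $2-e^{-\Theta(V)}$. A negative-exponential source with a random mask beats the factor $2$ on every finite vocabulary. No source can beat it by more than an exponentially small amount, because direct switches between rare tokens must be paid for by more direct switches involving frequent ones. A fixed relative bias removes this obstruction.

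Our two bounds have bases $16$ and $2^{1/10}$, and we have not optimized either. The exact exponential rate of $2-r_V$ remains open.

\appendix

\section{Stability Proofs}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:boost}}

\begin{proof}
The token $F(y)$ minimizes $E_a/y_a$ over the support of $y$. These are independent exponential variables with rates $y_a$. Hence $F(y)\sim y/|y|$ and $A(y)\sim\operatorname{Exp}(|y|)$.

A boost of $j$ lowers only the $j$-th ratio, so $F(y+\epsilon e_j)\in\{F(y),j\}$ almost surely. For $a\ne j$, the event $\{F(y+\epsilon e_j)=a\}$ is therefore contained in $\{F(y)=a\}$ up to a null set. The two events have probabilities $y_a/(|y|+\epsilon)$ and $y_a/|y|$, whose ratio is $1-\kappa$. For $a=j$ the output does not change.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}

\begin{proof}
A token $a\in S$ with $p_a>0$ is returned with probability $p(S)\cdot p_a/p(S)=p_a$. The same holds on $S^c$. Hence $Y_p(S)\sim p$.

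Put $y=p-\epsilon e_i$, so that $p=y+\epsilon e_i$ and $p'=y+\epsilon e_j$. If $i,j\in S$, the two outputs can differ only when $U<p(S)$. Compare both with $F(y\one_S)$, which is defined because $\epsilon<\pi$. By Lemma~\ref{lem:boost}, they differ with probability at most
\[
p(S)\cdot\frac{\epsilon}{p(S)}\Bigl(2-\frac{\pi-\epsilon}{p(S)-\epsilon}\Bigr)
\le\epsilon\Bigl(2-\frac{\pi-\epsilon}{p(S)}\Bigr)
\le\epsilon\Bigl(2-\frac\pi{p(S)}\Bigr)+\frac{\epsilon^2}\pi.
\]
If $i,j\notin S$, the same argument on $S^c$ gives at most $2\epsilon$.

Suppose exactly one of $i,j$ lies in $S$. The two samples take different branches with probability $\epsilon$. They both take the branch $S$ with probability $y(S)$, and then differ with probability at most $\epsilon/(y(S)+\epsilon)$. This contributes at most $\epsilon$, and so does the branch $S^c$. The total is at most $3\epsilon$.

Finally, let $S',S''\subseteq S$. If $U\ge p(S)$ and $F(p)\notin S$, then $Y_p(S')=F(p)=Y_p(S'')$. Each of the two conditions fails with probability $p(S)$.
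\end{proof}

\subsection{Proof of Lemma~\ref{lem:saving}}

\begin{proof}
Let $(S_t)$ and $(S'_t)$ be the mask sequences for $p$ and $p'$. Let $\tau\le\infty$ be the first $t$ with $\{i,j\}\not\subseteq S_t$. For $S\supseteq\{i,j\}$ write $\sigma(S)=\pi/p(S)$, and define
\[
G=\EE\sum_{t<\tau}\eta^t\sigma(S_t).
\]
Given $S_t\supseteq\{i,j\}$, the next round removes $i$ or $j$ with probability $(\max\{p_i,p_j\}/p(S_t))^2\le\sigma(S_t)$. Therefore
\begin{equation}\label{eq:tau}
\PP(K\ge\tau)=\EE\eta^\tau\le\eta G.
\end{equation}
We pass from $X_p=Y_p(S_K)$ to $X_{p'}=Y_{p'}(S'_K)$ through $Y_{p'}(S_K)$.

\paragraph{Changing the distribution.}
Condition on $K$ and the thresholds. Lemma~\ref{lem:mask} and \eqref{eq:tau} give
\begin{equation}\label{eq:first}
\begin{split}
\PP\bigl(Y_p(S_K)\ne Y_{p'}(S_K)\bigr)
&\le\epsilon\bigl(2-(1-\eta)G+\PP(K\ge\tau)\bigr)+\epsilon^2/\pi\\
&\le\epsilon\bigl(2-\tfrac79G\bigr)+\epsilon^2/\pi.
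\end{split}
\end{equation}

\paragraph{Changing the mask.}
Let $b(S)$ be the probability that one round, started from the same set $S$, gives different sets for $p$ and $p'$. We claim that
\begin{equation}\label{eq:split}
p'(S)\,b(S)\le\begin{cases}2\epsilon\,\sigma(S),&i,j\in S,\\ 2\epsilon,&\text{otherwise.}\end{cases}
\end{equation}
If $i,j\notin S$, then $b(S)=0$. If $\min\{p(S),p'(S)\}=0$, then $p'(S)\le\epsilon$ and the claim is immediate.

In the remaining cases let $x=p\one_S/p(S)$ and $x'=p'\one_S/p'(S)$. We may assume $x\ne x'$. The two rounds differ only if the threshold lies between $x_a$ and $x'_a$ for some $a$. Thus
\[
b(S)\le\sum_a|x_a^2-x_a'^2|
\le\TV(x,x')\Bigl(\max_{a:\,x_a>x'_a}(x_a+x'_a)+\max_{a:\,x_a<x'_a}(x_a+x'_a)\Bigr).
\]
If $i,j\in S$, then $\TV(x,x')=\epsilon/p'(S)$ and the bracket equals $2\sigma(S)$. If exactly one of them lies in $S$, then $\TV(x,x')\le\epsilon/\max\{p(S),p'(S)\}$. The bracket is at most $2$, because the maxima are attained at different tokens. This proves \eqref{eq:split}.

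Suppose that the two mask sequences first differ at index $t+1\le K$. Then $S_K$ and $S'_K$ are both subsets of $S_t$. By Lemma~\ref{lem:mask}, the outputs $Y_{p'}(S_K)$ and $Y_{p'}(S'_K)$ differ with conditional probability at most $2p'(S_t)$. Using $\PP(K\ge t+1)=\eta^{t+1}$, and then \eqref{eq:split} and \eqref{eq:tau}, we get
\begin{equation}\label{eq:second}
\begin{split}
\PP\bigl(Y_{p'}(S_K)\ne Y_{p'}(S'_K)\bigr)
&\le\sum_{t\ge0}\eta^{t+1}\,\EE\bigl[2p'(S_t)\,b(S_t)\bigr]\\
&\le4\epsilon\Bigl(\eta G+\frac\eta{1-\eta}\,\EE\eta^\tau\Bigr)
\le\frac{4\eta}{1-\eta}\,\epsilon G=\frac{\epsilon G}2.
\end{split}
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} gives $\PP(X_p\ne X_{p'})\le\epsilon(2-\frac5{18}G)+\epsilon^2/\pi$.

\paragraph{A uniform lower bound on $G$.}
For $S\supseteq\{i,j\}$, let $G(S)$ be the value of $G$ when the sequence starts from $S$. If $S^+$ is the set after one round, then
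\[
G(S)=\sigma(S)+\eta\,\EE\bigl[G(S^+);\ i,j\in S^+\bigr].
\]
We show by induction on $k=|S|-2$ that $G(S)\ge16^{-k}$. Write $\sigma=\sigma(S)$. The claim holds if $\sigma\ge16^{-k}$, which includes the case $k=0$.

Otherwise, list the shares $p_a/p(S)$ of the tokens in $S\setminus\{i,j\}$ as $x_{(1)}\ge\dots\ge x_{(k)}$. Their sum is
\[
1-\sigma>1-4^{-k}=\sum_{n=1}^k3\cdot4^{-n},
\]
so $x_{(n)}\ge3\cdot4^{-n}$ for some $n$. A threshold in $[\sigma,x_{(n)})$ keeps $i$ and $j$ and removes at least $n$ tokens. This event has probability at least $x_{(n)}^2-\sigma^2$. By induction,
\[
G(S)\ge\sigma+\eta\bigl(x_{(n)}^2-\sigma^2\bigr)16^{n-k}\ge\eta\,x_{(n)}^2\,16^{n-k}\ge16^{-k}.
\]
Taking $S=[V]$ gives $G\ge16^{2-V}$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Let $L$ be a large integer. Constants in $O(\cdot)$ depend only on $V$. Put
\[
M_u=(3L)^{(L+2)(m+1-u)}\quad(1\le u\le m+1),\qquad N=2VM_1.
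\]
Choose an exact sampler of stretch at most $2-\gamma$ on the distributions with denominator $N$. Write $X(z)=X_{z/N}$ for $z\in\mathbb Z_{\ge0}^V$ with $|z|=N$.

Independently of the sampler, choose a random base point $n$. The coordinates $n_a$ with $a\ge2$ are independent, and $n_a$ is uniform on $\{M_u,\dots,2M_u-1\}$ for $a\in I_u$. Set $n_1=N-\sum_{a\ge2}n_a$. Then $n_a\ge M_u$ for all $a\in J_u$.

\paragraph{Shifting the base point.}
Let $v$ be an integer vector with sum zero, supported on $J_u$, with $\|v\|_\infty=O(M_u/L)$. For large $L$, the point $n+v$ is nonnegative. The laws of $n$ and $n+v$ are at total variation distance $O(1/L)$. Hence, for every function $f$ on the two supports,
\begin{equation}\label{eq:shift}
0\le f\le B\quad\Longrightarrow\quad|\EE f(n+v)-\EE f(n)|=O(B/L).
\end{equation}
In each use below, $f$ is the probability of an event that forces different outputs at two specified points $z$ and $z+h(e_b-e_a)$. The stretch bound then allows $B=2h/N$.

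\paragraph{Choosing the scales.}
Fix $s\le m$. For distinct $a,b\in J_s$, define
\[
C_{ab}(h)=\frac Nh\,\PP\bigl(X(n)\ne X(n+h(e_b-e_a))\bigr)\in[0,2].
\]
Consider the $L$ candidates $h=(3L)^tM_{s+1}$, $1\le t\le L$. Each satisfies
\begin{equation}\label{eq:scales}
3LM_{s+1}\le h,\qquad 3Lh\le M_s/(3L).
\end{equation}
Split a step of length $3Lh$ into $3L$ steps of length $h$. The union bound and \eqref{eq:shift} give $C_{ab}(h)-C_{ab}(3Lh)\ge-O(1/L)$. The sum of these differences over all candidates and all pairs telescopes to at most $2V^2$. For some candidate, the sum over pairs is therefore at most $2V^2/L$. Call it $h_s$. Then
\begin{equation}\label{eq:flat}
|C_{ab}(h_s)-C_{ab}(3Lh_s)|=O(1/L)\qquad\text{for all distinct }a,b\in J_s.
\end{equation}

\paragraph{The measures, and properties (i) and (ii).}
Define
\[
\xi^s_j=X\bigl(n+h_s(e_j-e_1)\bigr),\qquad j\in J_s.
\]
These are the outputs after the one-hot boosts of the base $n-h_se_1$. Let $\nu^s_L$ be $N/h_s$ times the law of $\xi^s$, restricted to nonconstant vectors.

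The stretch bound gives (ii) for $\nu^s_L$, so its total mass is at most $2V$. Exactness gives (i), because constant vectors contribute equally to the two terms. For $s<m$, \eqref{eq:scales} gives
\[
\frac N{h_s}\,\PP(\xi_j^s\notin J_s)\le\frac{2VM_{s+1}}{h_s}=O(1/L),
\]
and for $s=m$ this probability is zero.

These measures have bounded mass on fixed finite sets. Pass to a subsequence $L\to\infty$ along which they converge for every $s$, and call the limits $\nu^s$. They satisfy (i) and (ii) and are supported on vectors with entries in $J_s$.

\paragraph{Property (iii).}
Fix distinct $a,b,b'\in J_s$ and write $h=h_s$. Label the grid $\{0,\dots,3L\}^2$ by
\[
\chi(k,l)=X\bigl(n+h(e_a-e_1)+kh(e_b-e_a)+lh(e_{b'}-e_a)\bigr).
\]
An edge of the grid is \emph{cut} if its ends have different labels. Call $(k,l)\in\{L,\dots,2L-1\}^2$ a \emph{triple point} if $\chi(k,l)$, $\chi(k+1,l)$ and $\chi(k,l+1)$ are pairwise distinct. Let $P_3$ be the probability that $\xi^s_a,\xi^s_b,\xi^s_{b'}$ are pairwise distinct. By \eqref{eq:shift},
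\begin{equation}\label{eq:triple}
\EE\,\#\{\text{triple points}\}=L^2P_3+O(Lh/N).
\end{equation}
We show that the left side is $O(Lh/N)$.

Let $Q$ be the number of cut edges in a fixed row or column. Then
\[
Q\,\one\{Q\ge2\}\le2\bigl(Q-\one\{\text{its two ends have different labels}\}\bigr).
\]
For a row, \eqref{eq:shift} and \eqref{eq:flat} show that the right side has expectation
\[
\frac{6Lh}N\bigl(C_{ab}(h)-C_{ab}(3Lh)+O(1/L)\bigr)=O(h/N).
\]
The same holds for a column, with $b'$ in place of $b$. A row or column contains at most $Q$ triple points. So the expected number of triple points whose row or column has at least two cut edges is $O(Lh/N)$.

Call the other triple points \emph{clean}. Suppose $(k,l)$ is clean, with labels
\[
(\alpha,\alpha',\alpha'')=\bigl(\chi(k,l),\chi(k+1,l),\chi(k,l+1)\bigr).
\]
Its row has label $\alpha$ up to position $k$ and label $\alpha'$ afterwards. Its column has label $\alpha$ up to position $l$ and label $\alpha''$ afterwards.

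Two distinct clean points $(k,l)$ and $(k',l')$ cannot have the same ordered triple of labels. Indeed, they lie in different columns, say with $k<k'$. The point $(k',l)$ would have label $\alpha'$ by its row, and label $\alpha$ or $\alpha''$ by its column. Hence there are at most $V^3$ clean points.

If a clean point $(k,l)$ exists, the grid has at least $L$ cut edges. To see this, for $1\le t\le L$ take the path from $(k+t,l)$ straight to $(k+t,l+t)$ and then straight to $(k,l+t)$. These paths are disjoint, and each joins label $\alpha'$ to label $\alpha''$. The number of clean points is therefore at most $V^3/L$ times the number of cut edges. The expected number of cut edges is $O(L^2h/N)$, so clean points also contribute $O(Lh/N)$.

Now \eqref{eq:triple} gives $(N/h)P_3=O(1/L)$. Thus $\nu^s$ gives no mass to vectors with three distinct entries.

\paragraph{Property (iv).}
Let $u<s$ and let $i,j\in J_u$ be distinct. Both $h_u$ and $h_s$ are powers of $3L$, and $h_u>h_s$. Divide the segment from $n+h_u(e_i-e_1)$ to $n+h_u(e_j-e_1)$ into $h_u/h_s$ steps equal to $h_s(e_j-e_i)$.

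If $\xi^u_i\ne\xi^u_j$ and $\xi^u_j\in J_u$, then the last change along this segment is a change into a token of $J_u$. Each step joins the two points defining $\xi^s_i$ and $\xi^s_j$, with the base shifted by a vector supported on $J_u$ of size $O(h_u)$. The union bound and \eqref{eq:shift} give
\[
\PP(\xi^u_i\ne\xi^u_j,\ \xi^u_j\in J_u)\le\frac{h_u}{h_s}\Bigl(\PP(\xi^s_i\ne\xi^s_j,\ \xi^s_j\in J_u)+O\Bigl(\frac{h_s}{LN}\Bigr)\Bigr).
\]
Multiply by $N/h_u$ and pass to the limit. Since $\nu^u$ is supported on vectors with entries in $J_u$, this is (iv).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decay}}

\begin{proof}
For distinct $i,j\in J_s$, define the saving, the rate of direct switches, and the rate of wasted switches by
\[
g^s_{ij}=2-\nu^s(\xi_i\ne\xi_j),\qquad
d^s_{ij}=\nu^s(\xi_i=i,\ \xi_j=j),\qquad
w^s_{ij}=\nu^s(\xi_i\ne\xi_j,\ \xi_i\ne i,\ \xi_j\ne j).
\]
By (i), the events $\{\xi_i=i,\ \xi_j\ne i\}$ and $\{\xi_j=j,\ \xi_i\ne j\}$ each have mass at least $1$. Their intersection has mass $d^s_{ij}$. The rest of $\{\xi_i\ne\xi_j\}$ has mass $w^s_{ij}$. Together with (ii), this gives
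\begin{equation}\label{eq:budget}
d^s_{ij}\ge g^s_{ij}+w^s_{ij},\qquad g^s_{ij}\ge\gamma>0.
\end{equation}
For $u<s$ and distinct $a,b\in J_u$, property (iv) and \eqref{eq:budget} then give
\begin{equation}\label{eq:rare}
\nu^s(\xi_a\ne\xi_b,\ \xi_b\notin J_u)\le g^u_{ab}-g^s_{ab}\le d^u_{ab}.
\end{equation}

For $u\le v\le s$, let $D^s(u,v)$ be the average of $d^s_{ij}$ over $i\in I_u$ and $j\in I_v$ with $i\ne j$. Put
\[
D_u=\max\{D^s(u,v):\ u\le v\le s\le m\}.
\]
By \eqref{eq:budget}, $\gamma\le D_m$. We now compare $D_{u+1}$ with $D_u$.

Fix $u<s$. For $a\in I_u$ and $j\in J_s\setminus J_u$, set
\[
T_j=J_s\setminus(J_u\cup\{j\}),\qquad\rho_{aj}=\nu^s(\xi_a\in T_j,\ \xi_j=j).
\]
This is the rate at which $j$ takes over from another rare token when mass moves from $a$ to $j$. For $u<v\le s$, let $R_v$ be the average of $\rho_{aj}$ over $a\in I_u$ and $j\in I_v$.

\paragraph{Direct switches between rare tokens make $R_v$ large.}
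Let $i\in I_{u+1}$ and $j\in I_v$ be distinct, and let $a\in I_u$. On the event $\{\xi_i=i,\ \xi_j=j\}$, property (iii) forces $\xi_a\in\{i,j\}$. Hence
\[
d^s_{ij}\le\nu^s(\xi_a=i,\ \xi_j=j)+\nu^s(\xi_a=j,\ \xi_i=i).
\]
For fixed $j$, the first events are disjoint as $i$ varies, and their masses sum to at most $\rho_{aj}$. For fixed $i$, the second terms likewise sum to at most $\rho_{ai}$. There are at least $90$ ordered pairs $(i,j)$. Summing over them and averaging over $a$ gives
\begin{equation}\label{eq:step1}
D^s(u+1,v)\le\frac{10R_v+10R_{u+1}}{90}=\frac{R_v+R_{u+1}}9.
\end{equation}

\paragraph{The preceding block pays for $R_v$.}
Let $a\in I_u$ and $j\in I_v$. Neither $a$ nor $j$ belongs to $T_j$. By (i),
\[
\rho_{aj}\le\nu^s(\xi_a\in T_j,\ \xi_j\notin T_j)=\nu^s(\xi_a\notin T_j,\ \xi_j\in T_j).
\]
Fix $b\in I_u\setminus\{a\}$. By (iii), the last event is covered by three cases.
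\begin{itemize}
\item If $\xi_a\ne a$, the vector is counted by $w^s_{aj}$.
\item If $\xi_a=a$ and $\xi_b=\xi_j$, it is counted by the left side of \eqref{eq:rare}.
\item If $\xi_a=a$ and $\xi_b=a$, it lies in $\{\xi_b=a,\ \xi_j\in T_j\}$.
\end{itemize}
Therefore
\[
\rho_{aj}\le w^s_{aj}+d^u_{ab}+\nu^s(\xi_b=a,\ \xi_j\in T_j).
\]
For fixed $b$ and $j$, the last events are disjoint as $a$ ranges over the nine tokens of $I_u\setminus\{b\}$. All of them are counted by $w^s_{bj}$. Average over ordered pairs $a\ne b$ and over $j\in I_v$, and use $w\le d$ from \eqref{eq:budget}. This gives
\begin{equation}\label{eq:step2}
R_v\le\Bigl(1+\frac19\Bigr)D^s(u,v)+D^u(u,u)\le\frac{19}9D_u.
\end{equation}

Equations \eqref{eq:step1} and \eqref{eq:step2} hold for all $u<v\le s\le m$. Thus
\[
D_{u+1}\le\frac{38}{81}D_u\le\frac12D_u.
\]
Also $\rho_{aj}\le2$ by (ii), so \eqref{eq:step1} gives $D_2\le4/9<1/2$. It follows that $\gamma\le D_m\le2^{1-m}$.
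\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Exactness follows from Lemma~\ref{lem:mask}. Consider a transfer of mass $\delta>0$ from token $i$ to token $j$. Divide it into $n\ge2$ equal elementary moves. The sum $\pi=p_i+p_j\ge\delta$ is the same for all of them. By Lemma~\ref{lem:saving} and the union bound, the outputs at the two ends differ with probability at most
\[
\delta\Bigl(2-\frac5{18}16^{2-V}\Bigr)+\frac{\delta^2}{n\pi}.
\]
Letting $n\to\infty$ gives at most $(2-16^{-V})\delta$. Any $p$ can be joined to any $q$ inside $\Delta_V$ by finitely many transfers of total mass $\TV(p,q)$, each from a token with surplus to a token with deficit. Another union bound proves (i).

(ii) If $V<20$, then $r<1$. Two distinct distributions suffice, since every coupling satisfies $\PP(X_p\ne X_q)\ge\TV(p,q)$.

Let $V\ge20$, and put $m=\lfloor V/10\rfloor$ and $\gamma=2-r$. Suppose every finite subset of $\Delta_V$ admits an exact sampler of stretch at most $r$. Restricting to the first $10m$ tokens and applying Lemmas~\ref{lem:local} and~\ref{lem:decay} gives $\gamma\le2^{1-m}\le4\cdot2^{-V/10}$. This contradicts the choice of $r$.
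\end{proof}

\section{Bias and rounding derivations}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:bias}}

\begin{proof}
Write $\psi(x)=x+\beta x^2$ and $W=\sum_a\psi(p_a)$. Then $1+\beta/V\le W\le1+\beta$. The output has law $\psi(p_a)/W$, which gives the bounds on the marginals.

For the move \eqref{eq:move}, both weight vectors are boosts of the vector obtained by applying $\psi$ coordinatewise to $p-\epsilon e_i$. Lemma~\ref{lem:boost} gives, uniformly in $p$ as $\epsilon\to0$,
\[
\PP(\tilde X_p\ne\tilde X_{p'})\le\frac\epsilon W\sum_{a\in\{i,j\}}(1+2\beta p_a)\Bigl(1-\frac{\psi(p_a)}W\Bigr)+O(\epsilon^2).
\]
Since $\beta\le1/3$, we have $\psi(p_a)/W\ge p_a/(1+\beta)\ge2\beta p_a$. Each summand is therefore at most $1$. The probability is at most $2\epsilon/(1+\beta/V)+O(\epsilon^2)$. Subdividing and concatenating transfers, as in the proof of Theorem~\ref{thm:main}(i), finishes the proof.
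\end{proof}

\subsection{Proof of Corollary~\ref{cor:label}}

\begin{proof}
For the first bound, give vertex $v$ the label $X_{p^v}$ from \eqref{eq:sampler}. For the second, use $\tilde X_{p^v}$ with $\beta=1/3$. Its expected cost is at most $\frac43\mathsf A+\frac{6V}{3V+1}\mathsf S$, and $\frac43\le\frac{6V}{3V+1}=2-\frac2{3V+1}$.

For the last claim, let $\mathcal P$ be the finite set from Theorem~\ref{thm:main}(ii). To a labeling $x:\mathcal P\to[V]$ associate the vector with coordinates $\one\{x(p)=a\}$ and $\one\{x(p)\ne x(q)\}$. Let $\mathcal K$ be the convex hull of these vectors. Let $\mathcal O$ be the set of real vectors whose corresponding coordinates are at most $p_a$ and $r\,\TV(p,q)$.

A point of $\mathcal K\cap\mathcal O$ would give a random labeling of stretch at most $r$ with $\PP(x(p)=a)\le p_a$. Both sides sum to one over $a$, so this sampler would be exact. Hence $\mathcal K\cap\mathcal O$ is empty.

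The set $\mathcal K$ is compact and convex, and $\mathcal O$ is closed and convex. Some linear functional therefore has minimum on $\mathcal K$ strictly larger than its supremum on $\mathcal O$. Its coefficients are nonnegative, since that supremum is finite. Use them as assignment costs and edge weights on the complete graph with vertex set $\mathcal P$. For the fractional solution that assigns the vector $p$ to the vertex $p$, the supremum equals $\mathsf A+r\mathsf S$.
\end{proof}

\end{document}
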